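# THE SMALLEST PENALTY IN THE MULTIPLIER METHOD FOR OPTIMAL CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Glad's theorem on the multiplier method is extended to state constraints of any order, with arbitrary contact sets in the interior of the time interval. We assume a continuous reference control, inactive control bounds, a strengthened Legendre condition and the usual linear independence condition. A constant penalty can then fail, however large it is, even though the control problem has quadratic growth. Under quadratic growth, a penalty with finitely many poles in time always succeeds. First order constraints need no poles, second order constraints need at most simple poles, and poles of order three suffice in general. These orders are sharp. For constant penalties, and for simple poles at nondegenerate touch points, the smallest penalty is characterized. Under strict complementarity it is determined by a Riccati equation with a logarithmic jump at each pole.

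## TABLE OF CONTENTS

1. Introduction
2. Formulation of the State Constrained Problem
3. The State Constrained Problem in Non-dynamic Form
4. Extension to Terminal Constraints
5. Examples
6. References

APPENDIX - Four Auxiliary Results

## 1. INTRODUCTION.

The method of Hestenes (1969) and Powell (1969) removes an equality constraint by adding two terms to the cost, one linear and one quadratic in the residual. Applied to the differential equation of a control problem, it gives

$$\bar J_c(x,u)=\int_0^T\Big\{L(x,u,t)+p^Tv+\frac{c}{2\omega(t)}|v|^2\Big\}dt+F(x(T)),\qquad v=f(x,u,t)-\dot x, \tag{1}$$

where the classical weight is $\omega=1$.

That the second order sufficient conditions make $\bar J_c$ locally minimal for large $c$ goes back to Hestenes (1947). Glad (1975, 1979) found the smallest such $c$ from a Riccati equation. Rupp (1973) studied convergence, and Hager (1990) treated convex control constraints under a coercivity assumption. Börgens, Kanzow and Steck (2019) and Dolgopolik (2022) have related results in abstract spaces. Bergounioux and Kunisch (1997) used augmented Lagrangians for convex elliptic problems with state constraints.

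Since $x$ is a free variable in (1), state constraints become pointwise restrictions and can be kept explicitly. They bring a new difficulty, however. Where a constraint of order two or more touches its boundary, the second order conditions contain a curvature term (Kawasaki 1988, Bonnans and Hermant 2009a, 2009b), and optimality may depend on that term. There may also be infinitely many such points (Robbins 1980). Under the assumptions of Section 2, which do not restrict the number of junctions, we prove the following.

* A constant penalty loses the curvature term completely. Thus Theorem 6 of Glad (1975) does not carry over to all state constrained minima with quadratic growth (Theorem 1, Example 1).
* It does carry over if $\omega$ may have finitely many zeros, of order one or three (Theorem 3). Neither order can be lowered (Examples 1 and 2).
* At a nondegenerate touch point, a simple zero of $\omega$ turns the curvature coefficient $\nu/a$ into $\lambda^{-1}\log(1+\lambda\nu/a)$, with $\lambda$ proportional to $1/c$. This determines the smallest $c$, by a Riccati equation if strict complementarity holds (Theorems 1 and 2).

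Without state constraints we recover Glad's equation and his threshold.

Several tools are borrowed. The compactness arguments follow Hestenes (1951). Splitting a control variation into a small and a large part is as in Bonnans, Dupuis and Pfeiffer (2014). The truncation in Theorem 1 is the polyhedricity argument of Mignot (1976) and Haraux (1977). Lemma A.4 is a form of a surjectivity lemma of Bonnans and Hermant (2009b). Riccati conditions for state constrained problems occur in Malanowski, Maurer and Pickenhain (2004), and a curvature-free sufficient condition for arbitrary contact sets in Hermant (2009). For $\omega=1$, the sufficiency part of Theorem 1 is of that familiar kind. We know of no earlier form of Theorem 3 or of the logarithmic term.

## 2. FORMULATION OF THE STATE CONSTRAINED PROBLEM.

We minimize

$$J=\int_0^TL(x,u,t)\,dt+F(x(T))$$

subject to

$$\dot x=f(x,u,t),\qquad x(0)=x_0,\qquad g_i(x(t),t)\le 0,\quad i=1,\dots,m.$$

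Put $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=\partial_tg_i^{(j)}+\partial_xg_i^{(j)}f$. Constraint $i$ has order $q_i\ge1$, so that $g_i^{(j)}$ is independent of $u$ for $j<q_i$. The functions $L,F$ are $C^3$, and $f,g_i$ are $C^{q+3}$, where $q$ is the largest order.

Let $(\bar x,\bar u)$ be feasible, with $\bar u$ continuous. Derivatives written without arguments are evaluated along this pair. Define the slacks, the contact sets and the Hamiltonian by

$$\phi_i(t)=-g_i(\bar x(t),t),\qquad Z_i=\{t:\phi_i(t)=0\},\qquad H=L+p^Tf.$$

Three assumptions are made throughout.

**(A1)** $Z_i\subset(0,T)$. There are finite measures $\mu_i\ge0$ with supports $\Sigma_i\subset Z_i$, and a function $p$ of bounded variation, such that

$$-dp=H_x^Tdt+\sum_i g_{i,x}^Td\mu_i,\qquad p(T)=F_x^T.$$

**(A2)** Controls take values in uniformly bounded sets $U(t)$, which contain a ball of fixed radius about $\bar u(t)$. For some $\alpha_0>0$, almost all $t$ and all $u\in U(t)$,

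$$H(\bar x,u,p,t)-H(\bar x,\bar u,p,t)\ge\alpha_0|u-\bar u(t)|^2.$$

**(A3)** For each $t$, the rows $g^{(q_i)}_{i,u}$ with $t\in Z_i$ are linearly independent.

If the $U(t)$ are small balls, (A2) amounts to $H_u=0$ and uniform positivity of $H_{uu}$. For larger sets it is a Weierstrass condition, and the results concern strong minima.

A *weight* is a continuous function $\omega\ge0$ with finitely many zeros. We write $\|\cdot\|$ for the $L^2$ norm and $\|v\|_\omega^2=\int_0^T|v|^2/\omega\,dt$. A pair $(x,u)$ is *admissible* if $x\in H^1$, $x(0)=x_0$, the state constraints hold, $u$ is measurable with $u(t)\in U(t)$, and $\|v\|_\omega<\infty$.

We say that $\bar J_c$ has *quadratic growth* if, for some $\alpha>0$,

$$\bar J_c(x,u)-J(\bar x,\bar u)\ge\alpha\big(\|u-\bar u\|^2+\|v\|_\omega^2\big) \tag{2}$$

for all admissible pairs with $\|x-\bar x\|_\infty$ small enough. A *local minimum* means (2) with $\alpha=0$. Quadratic growth of $J$ means (2), with $\alpha>0$, for the pairs with $v=0$.

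A *touch point* is an isolated point $s$ of some $\Sigma_i$ with $q_i\ge2$. Then $\mu_i(\{s\})>0$ and $\phi_i$ is $C^2$. The touch point is *nondegenerate* if $\ddot\phi_i(s)>0$ and no other constraint is active at $s$. There are at most countably many touch points.

## 3. THE STATE CONSTRAINED PROBLEM IN NON-DYNAMIC FORM.

Write $x=\bar x+h$ and $u=\bar u+k$. Integrating $p^T\dot h$ by parts gives

$$\bar J_c(x,u)-J(\bar x,\bar u)=E(x,u)+D(x)+\frac c2\|v\|_\omega^2, \tag{3}$$

where $D(x)=-\sum_i\int g_i(x,t)\,d\mu_i\ge0$ and

$$\begin{aligned}E(x,u)={}&\int_0^T\{H(x,u,p,t)-H(\bar x,\bar u,p,t)-H_xh\}dt+\sum_i\int\{g_i(x,t)-g_{i,x}h\}d\mu_i\\&+F(x(T))-F(\bar x(T))-F_xh(T).\end{aligned}$$

The quadratic part of $E$ is $\frac12\Omega$, with

$$\Omega(h,k)=\int_0^T\{h^TH_{xx}h+2h^TH_{xu}k+k^TH_{uu}k\}dt+\sum_i\int h^Tg_{i,xx}h\,d\mu_i+h(T)^TF_{xx}h(T).$$

A *direction* is a triple $(h,k,v)$ with $k,v\in L^2$ and

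$$\dot h=f_xh+f_uk-v,\qquad h(0)=0. \tag{4}$$

Put $w_i=g_{i,x}h$. The direction is *critical* if $w_i\le0$ on $Z_i$ and $w_i=0$ on $\Sigma_i$ for every $i$. The critical directions with $\|v\|_\omega<\infty$ form a cone $\mathcal C_\omega$. When $v=0$, differentiation gives

$$w_i^{(j)}=g^{(j)}_{i,x}h\quad(j<q_i),\qquad w_i^{(q_i)}=g^{(q_i)}_{i,x}h+g^{(q_i)}_{i,u}k. \tag{5}$$

The first lemma describes how quadratic growth can fail.

**Lemma 1:** Let $c_n/\omega_n$ be bounded below by a positive constant. Let $(x_n,u_n)$ be admissible for $\omega_n$, with $\|h_n\|_\infty\to0$ and

$$\varepsilon_n^2=\|k_n\|^2+c_n\|v_n\|_{\omega_n}^2>0.$$

Suppose that the quantity (3) is at most $o(\varepsilon_n^2)$. Then $\varepsilon_n\to0$. Along a subsequence, $(h_n,k_n,v_n)/\varepsilon_n$ tends to a critical direction $(h,k,v)$ with $h\ne0$, uniformly in the first component and weakly in $L^2$ in the others. Moreover,

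$$\tfrac12\Omega(h,k)+\limsup\varepsilon_n^{-2}\Big(D(x_n)+\frac{c_n}2\|v_n\|_{\omega_n}^2\Big)\le0. \tag{6}$$

**Proof.** By (A2),

$$E(x_n,u_n)\ge\alpha_0\|k_n\|^2-C\|h_n\|_\infty\big(\|h_n\|_\infty+\|k_n\|\big).$$

Hence $\varepsilon_n^2+D(x_n)\le C\|h_n\|_\infty^2$ for large $n$. Gronwall's inequality gives $\|h_n\|_{H^1}\le C\varepsilon_n$. Thus $\varepsilon_n\to0$, the limits exist along a subsequence, and $h\neq0$. The linearization error in the differential equation is $O(\varepsilon_n^2)$ in $L^1$, so (4) holds.

The functions

$$w_{i,n}(t)=\big(g_i(x_n(t),t)+\phi_i(t)\big)/\varepsilon_n \tag{7}$$

tend uniformly to $w_i$. They are nonpositive on $Z_i$, and $\int w_{i,n}d\mu_i=O(\varepsilon_n)$. The direction is therefore critical.

Let $k_n'=k_n$ where $|k_n|\le\sqrt{\varepsilon_n}$, and $k_n'=0$ elsewhere. Then $\|k_n-k_n'\|_{L^1}\le\varepsilon_n^{3/2}$, so $k_n'/\varepsilon_n$ also tends weakly to $k$. By (A2),

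$$H(x_n,u_n,p,t)-H(x_n,\bar u,p,t)\ge-C|h_n||k_n|.$$

Using this where $k_n'\ne k_n$, we get

$$E(x_n,u_n)\ge E(x_n,\bar u+k_n')-o(\varepsilon_n^2)=\tfrac12\Omega(h_n,k_n')-o(\varepsilon_n^2).$$

Since $H_{uu}\ge2\alpha_0I$, weak lower semicontinuity gives (6). ∎

Call a weight *regular* if each of its zeros $s$ is a nondegenerate touch point and

$$\kappa=\lim_{t\to s}\omega(t)/|t-s|\in[0,\infty]$$

exists. The weight $\omega=1$ is regular for every problem. At a zero $s$ we drop the index of the active constraint and set

$$a=\ddot\phi(s),\qquad \nu=\mu(\{s\}),\qquad\lambda=\frac{\kappa|g_x(s)|^2}{c},\qquad \sigma_s(c)=\frac1\lambda\log\Big(1+\frac{\lambda\nu}{a}\Big).$$

Here $g_x(s)\ne0$ by Lemma A.4. The limiting values are $\sigma_s=\nu/a$ for $\lambda=0$ and $\sigma_s=0$ for $\lambda=\infty$. Define

$$Q_c(h,k,v)=\Omega(h,k)+c\|v\|_\omega^2+\sum_{\omega(s)=0}\sigma_s(c)\big(g_x^{(1)}h(s)\big)^2 .$$

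**Theorem 1:** Let $\omega$ be regular and $c>0$. Then $\bar J_c$ has quadratic growth if and only if $Q_c>0$ on $\mathcal C_\omega\setminus\{0\}$. If $\bar J_c$ has a local minimum, then $Q_c\ge0$ on $\mathcal C_\omega$.

**Proof.** Consider pairs $(x_\varepsilon,u_\varepsilon)$ with residuals $v_\varepsilon$ such that $(x_\varepsilon-\bar x)/\varepsilon\to h$ uniformly. At a zero $s$ of $\omega$, put

$$b=g^{(1)}_xh(s),\qquad\zeta_\varepsilon=-\frac{g(x_\varepsilon(s),s)}{\varepsilon^2},\qquad r_\varepsilon(\tau)=\frac1{\varepsilon^2}\int_s^{s+\varepsilon\tau}g_x(x_\varepsilon,t)v_\varepsilon\,dt.$$

Along $x_\varepsilon$ we have $dg/dt=g^{(1)}-g_xv_\varepsilon$. Hence, uniformly for bounded $\tau$,

$$\varepsilon^{-2}g(x_\varepsilon,t)\big|_{t=s+\varepsilon\tau}=b\tau-\tfrac12a\tau^2-\zeta_\varepsilon-r_\varepsilon(\tau)+o(1). \tag{8}$$

*Sufficiency.* If growth fails, Lemma 1 applies with fixed $c$ and $\omega$. Take a zero $s$ with $\lambda<\infty$ and $b>0$, and let $\lambda'>\lambda$. For small $\varepsilon=\varepsilon_n$,

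$$\frac{c}{2\varepsilon^2}\int_s^{s+\varepsilon b/a}\frac{|v_\varepsilon|^2}{\omega}dt\ge\frac1{2\lambda'}\int_0^{b/a}\frac{r_\varepsilon'(\tau)^2}{\tau}d\tau .$$

The atom at $s$ contributes $\nu\zeta_\varepsilon$ to $D/\varepsilon^2$. The expression (8) is nonpositive, and its error can be absorbed in $\zeta_\varepsilon$. By Lemma A.1, letting $\lambda'\downarrow\lambda$, the sum of these two contributions has lower limit at least $\frac12\sigma_sb^2$. For $b<0$ use the other side of $s$. For $b=0$ or $\lambda=\infty$ the bound is trivial.

Outside fixed neighbourhoods of the zeros, the penalty integral is weakly lower semicontinuous. Shrinking the neighbourhoods, we obtain from (6) that $\|v\|_\omega<\infty$ and $Q_c(h,k,v)\le0$. Since $h\neq0$, positivity of $Q_c$ fails.

*Necessity.* Assume (2) with $\alpha\ge0$. We show that

$$Q_c\ge2\alpha\big(\|k\|^2+\|v\|_\omega^2\big)\quad\text{on }\mathcal C_\omega. \tag{9}$$

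Both sides are continuous in the norm $\|k\|+\|v\|_\omega$, so a dense set of directions suffices.

Let $Z_i^0$ be $Z_i$ with the zeros of $\omega$ removed. About each zero $s$ choose a closed interval $I_s\subset(0,T)$ containing no other contact point, with the intervals disjoint. By Lemma A.4 the active gradients $g_{i,x}$ are independent. A partition of unity therefore gives $C^1$ vector functions $d_i(t)$ such that $g_{j,x}d_i=\delta_{ij}$ near $Z_j^0$, and $d_i=0$ on each $I_s$ and near $0$ and $T$.

We make two approximations.

First, approximate $k$ by a bounded function. On $I_s$, replace $v$ by zero for $|t-s|\le\delta$, solve (4) again with the same value $h(s)$, and join the result to the old $h$ by a fixed cutoff in the outer half of $I_s$.

Second, replace $h$ by $h-\sum_i\min(w_i^+,\eta)d_i$. The subtracted term tends to zero in $H^1$ as $\eta\downarrow0$.

After each step, $v$ is redefined by (4). Both steps preserve criticality, and the changes can be made arbitrarily small in norm. We may thus assume that $k$ is bounded, that $v=0$ for $|t-s|\le\delta$, and that $w_i\le0$ in a neighbourhood of $Z_i^0$.

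Put $u_\varepsilon=\bar u+\varepsilon k$, and let $G_i(t,y)=g_i(\bar x+y,t)+\phi_i-g_{i,x}y$. The implicit function theorem solves

$$\xi_i=-G_i\Big(t,\varepsilon h+\sum_j\xi_jd_j\Big)$$

pointwise, with $\|\xi\|_{H^1}=O(\varepsilon^2)$. The curve $x_\varepsilon=\bar x+\varepsilon h+\sum\xi_jd_j$ satisfies $g_i=-\phi_i+\varepsilon w_i\le0$ near $Z_i^0$, with equality on $\Sigma_i\cap Z_i^0$.

It remains to modify $x_\varepsilon$ near each zero $s$. If $\lambda>0$, let $(\zeta,r)$ be the minimizer in Lemma A.1 for a parameter $\lambda'\in(0,\lambda)$, reflected if $b<0$. If $\lambda=0$ or $b=0$, take $r=0$ and $\zeta=b^2/(2a)$. Fix $\eta>0$. On $|t-s|\le\delta$ solve

$$\dot y=f(y,u_\varepsilon,t)-\varepsilon\,r'\Big(\frac{t-s}\varepsilon\Big)\frac{g_x(s)^T}{|g_x(s)|^2}.$$

Choose $y(s)=\bar x(s)+\varepsilon h(s)+O(\varepsilon^2)$ so that $g(y(s),s)=-\varepsilon^2(\zeta+\eta)$. This is possible because $g_xh(s)=0$.

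The forcing term is $O(\varepsilon^2)$ in $L^1$, so $y-\bar x-\varepsilon h=O(\varepsilon^2)$ uniformly. The same bound holds for the derivative outside the support of the forcing. Also

$$g(y,t)\le-\phi(t)+C\varepsilon|t-s|+C\varepsilon^2,$$

which is negative for $K\varepsilon\le|t-s|\le\delta$ if $K$ is large. For $|t-s|\le K\varepsilon$ and small $\varepsilon$, negativity follows from (8) and $\eta>0$.

Use $y$ on $|t-s|\le\delta/2$, and join it to $x_\varepsilon$ on $\delta/2\le|t-s|\le\delta$, where all slacks are positive. The resulting pair is admissible for small $\varepsilon$. Outside the intervals $|t-s|\le\delta/2$ its residual is $\varepsilon v+O(\varepsilon^2)$ in $L^2$. Furthermore,

$$D=\varepsilon^2\sum_s\nu(\zeta+\eta),\qquad E=\tfrac12\varepsilon^2\Omega(h,k)+o(\varepsilon^2).$$

When $r\neq0$, the penalty on the forcing is at most $\varepsilon^2(2\lambda')^{-1}\int r'^2/|\tau|\,d\tau$. Insert these estimates in (2) and (3), and divide by $\varepsilon^2$. Letting $\varepsilon\to0$, $\eta\to0$ and $\lambda'\uparrow\lambda$ gives (9). ∎

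The positivity of $Q_c$ can be tested by a Riccati equation. Put

$$A=f_x-f_uH_{uu}^{-1}H_{ux},\qquad B=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux},\qquad R=f_uH_{uu}^{-1}f_u^T+\frac{\omega}{c}I .$$

For $\rho\ge0$, with $\delta_s$ the unit mass at $s$, let

$$dN=\sum_i\big(g_{i,xx}+\rho\,g_{i,x}^Tg_{i,x}\big)d\mu_i+\sum_{\omega(s)=0}\sigma_s(c)\,(g_x^{(1)})^Tg_x^{(1)}\,\delta_s .$$

The equation, understood in integrated form, is

$$-dS=(B+A^TS+SA-SRS)\,dt+dN,\qquad S(T)=F_{xx}. \tag{$*$}$$

**Theorem 2:** Let $\omega$ be regular and $c>0$. If $(*)$ has a bounded solution on $[0,T]$ for some $\rho\ge0$, then $\bar J_c$ has quadratic growth. The converse holds under strict complementarity, that is, when $\Sigma_i=Z_i$ for all $i$.

**Proof.** By Lemma A.2, solvability means that $Q_c+\rho\sum\int w_i^2d\mu_i$ is positive on all nonzero directions with $\|v\|_\omega<\infty$. The added term vanishes on $\mathcal C_\omega$, so Theorem 1 gives the first statement.

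Conversely, assume growth and strict complementarity. Suppose that for each $\rho=n$ the form is nonpositive on a direction with $\|k_n\|^2+\|v_n\|_\omega^2=1$. Pass to a weakly convergent subsequence. Then $h_n$ converges uniformly. The limit has $w_i=0$ on $\Sigma_i=Z_i$ and $Q_c\le0$, so it is zero by Theorem 1. But $h_n\to0$ implies

$$\liminf Q_c(h_n,k_n,v_n)\ge\min(2\alpha_0,c)>0,$$

a contradiction. ∎

**Corollary.** Let $\omega$ be regular, and let $c_0\in[0,\infty]$ be the infimum of the $c>0$ for which $Q_c>0$ on $\mathcal C_\omega\setminus\{0\}$.

1. For $c>c_0$, $\bar J_c$ has quadratic growth. For $0<c<c_0<\infty$, it has no local minimum at $(\bar x,\bar u)$.
2. Under strict complementarity, $c_0$ is the infimum of the $c$ for which $(*)$ is solvable for some $\rho$.
3. For $\omega=1$, $c_0$ is finite if and only if $\Omega>0$ on the nonzero critical directions with $v=0$.

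**Proof.** The functional $\bar J_c$ is affine and nondecreasing in $c$, so growth persists when $c$ increases. If $\bar J_c$ has a local minimum and $\bar J_{c'}$ has growth for some $c'>c$, convex combination gives growth throughout $(c,c']$. Thus $c_0\le c$, which proves 1. Statement 2 is Theorem 2.

In 3, necessity is immediate. For sufficiency, suppose there are unit critical directions with $Q_n\le0$ for all $n$. A weak limit is critical, with $v=0$ and $\Omega\le0$, and hence is zero. This gives the same contradiction as in Theorem 2. ∎

The condition in 3 has no curvature term and is stronger than quadratic growth of $J$. The next theorem closes this gap. It requires neither strict complementarity nor nondegenerate touch points.

For a touch point $s$, put $\beta(s)=3$ if $s$ is isolated in some $\Sigma_i$ with $q_i\ge3$ and $\ddot\phi_i(s)=0$. Otherwise put $\beta(s)=1$.

**Theorem 3:** Suppose that $J$ has quadratic growth. Then there is a finite set $\mathcal T$ of touch points with the following property. For every weight satisfying

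$$\omega(t)=O\big(|t-s|^{\beta(s)}\big)\quad\text{as }t\to s,\qquad s\in\mathcal T,$$

the functional $\bar J_c$ has quadratic growth for all sufficiently large $c$. In particular, $\omega=1$ suffices if there are no touch points. Conversely, quadratic growth of $\bar J_c$ for some $\omega$ and $c$ implies that of $J$.

**Proof.** The converse follows by taking $v=0$. For the first statement, enumerate the touch points as $s_1,s_2,\dots$, and put

$$c_n=n,\qquad\omega_n(t)=\prod_{j\le n}\min(1,|t-s_j|)^{\beta(s_j)}.$$

The product stops if the list is finite. It suffices to prove growth for one pair $(c_n,\omega_n)$, since growth then follows for any $\omega\le C\omega_n$ and large $c$.

Suppose that growth fails for every $n$. Lemma 1 gives pairs $(x_n,u_n)$ and a critical direction with $h\ne0$. Since $\|v_n\|\le\varepsilon_n/\sqrt n$, this direction has $v=0$. Thus $k\ne0$, and $w_i\in H^{q_i}$ by (5). We shall replace the pairs by true trajectories that violate the growth of $J$. In Steps 1 and 2 we fix one constraint, drop its index, and use the functions $w_n$ of (7). Note that $\varepsilon_nw_n\le\phi$.

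*Step 1. Expansions at a touch point.* Let $q\ge2$ and let $s$ be isolated in $\Sigma$. For large $n$, the Cauchy–Schwarz inequality gives

$$\varepsilon_n^{-1}\Big|\int_s^t|v_n|\Big|\le n^{-1/2}|t-s|^{(\beta(s)+1)/2}.$$

For $j<q$, the functions $y_{j,n}=\big(g^{(j)}(x_n,t)-g^{(j)}(\bar x,t)\big)/\varepsilon_n$ tend uniformly to $w^{(j)}$. For $j+1<q$ they satisfy

$$\dot y_{j,n}=y_{j+1,n}-g_x^{(j)}(x_n,t)v_n/\varepsilon_n .$$

With $b=\dot w(s)$, one integration gives

$$w_n(t)=w_n(s)+b(t-s)+o(|t-s|). \tag{10}$$

If $q\ge3$ and $\beta(s)=3$, two integrations give

$$w_n(t)=w_n(s)+y_{1,n}(s)(t-s)+\tfrac12\ddot w(s)(t-s)^2+o\big((t-s)^2\big). \tag{11}$$

Both remainders refer to the joint limit $n\to\infty$, $t\to s$.

*Step 2. Smooth constraint values.* We claim that there is a smooth $\tilde w$, arbitrarily close to $w$ in $H^q$, and that there are smooth $\tilde w_n\to\tilde w$ in $C^q$, such that for large $n$

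$$\varepsilon_n\tilde w_n\le\phi\ \text{ on }[0,T],\qquad\tilde w_n\ge w_n\ \text{ on }\Sigma. \tag{12}$$

By Rolle's theorem, $w,\dots,w^{(q-1)}$ vanish at the accumulation points of $\Sigma$. Lemma A.3 gives a smooth $\chi$, with $0\le\chi\le1$ and $\chi=0$ near those points, such that $\chi w$ is as close to $w$ as we wish. Fix $\chi$. The set $Y=\Sigma\cap\operatorname{supp}\chi$ is finite and consists of isolated points of $\Sigma$. For small $\eta>0$ put

$$w^\eta=(1-\eta)^2w-\eta\prod_{s\in Y}(t-s)^2 .$$

Then $w^\eta\le0$ on $Z$. For $s\in Y$, let $P_s$ be the Taylor polynomial of $w^\eta$ at $s$ of degree $q-1$. There are polynomials $P_{s,n}\to P_s$ such that, for large $n$,

$$\varepsilon_nP_{s,n}\le\phi\ \text{ on a fixed neighbourhood of }s,\qquad P_{s,n}(s)\ge w_n(s). \tag{13}$$

To see this, recall that $w_n(s)\le0$, and distinguish three cases.

(i) If $q=1$, take $P_{s,n}=P_s=0$.

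(ii) If $q=2$, or if $q\ge3$ and $\ddot\phi(s)>0$, take $P_{s,n}=P_s+(1-\eta)w_n(s)$. Put

$$l_n(t)=w_n(s)+(1-\eta)b(t-s).$$

Where $b(t-s)\le0$ we have $l_n\le0$. Where $b(t-s)>0$, (10) gives $l_n\le w_n$ near $s$. Thus $\varepsilon_nl_n\le\phi$ near $s$. The difference $P_{s,n}-(1-\eta)l_n$ is zero if $q=2$. Otherwise it is $O((t-s)^2)$, and hence at most $\eta\phi/\varepsilon_n$ near $s$ for large $n$.

(iii) If $q\ge3$ and $\ddot\phi(s)=0$, then $\beta(s)=3$. Take

$$P_{s,n}=P_s+(1-\eta)^2\big[w_n(s)+(y_{1,n}(s)-b)(t-s)\big].$$

The product in $w^\eta$ has a positive second derivative at $s$. Therefore (11) gives $P_{s,n}\le(1-\eta)^2w_n$ near $s$.

This proves (13). By Lemma A.3 there are cutoffs $\theta_s$, equal to one near $s$ and with disjoint supports in the neighbourhoods of (13), for which $\theta_s(P_s-w^\eta)$ is arbitrarily small in $H^q$. Next choose a smooth $z<w^\eta$ close to $w^\eta$ in $H^q$. Since $z<0$ near $Z$, we have $\varepsilon_nz\le\phi$ for large $n$. Define

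$$\tilde w_n=\chi\Big[\sum_{s\in Y}\theta_sP_{s,n}+\Big(1-\sum_{s\in Y}\theta_s\Big)z\Big].$$

The first inequality in (12) holds by convex combination. The second holds because $\tilde w_n\ge\chi w_n\ge w_n$ on $\Sigma$. Choosing $\chi$, $\eta$, $\theta_s$ and $z$ in this order makes the limit $\tilde w$ arbitrarily close to $w$.

*Step 3. True trajectories.* Carry out Step 2 for each constraint, and take $O_i$ and $\mathcal R$ from Lemma A.4. Approximate $k$ by a bounded $k'$, and let $w[k']$ be the corresponding functions (5). Then

$$\tilde k=k'+\mathcal R(\tilde w-w[k'])$$

is bounded, is arbitrarily close to $k$ in $L^2$, and produces $\tilde w_i$ on $O_i$. Let $(\tilde h,\tilde k,0)$ be its direction.

Let $x_u$ be the trajectory of the control $u$. The map

$$\Gamma(u)=\big(g_i(x_u,\cdot)|_{O_i}\big)_i$$

is $C^1$ near $\bar u$, from $L^\infty$ to $\prod W^{q_i,\infty}(O_i)$. Its derivative at $\bar u$ is onto by Lemma A.4. The Lyusternik–Graves theorem (Dontchev and Rockafellar 2014) states that then

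$$\operatorname{dist}(u,\Gamma^{-1}(y))\le C\|\Gamma(u)-y\|$$

in these norms, for $(u,y)$ near $(\bar u,\Gamma(\bar u))$. Hence there are controls $\tilde u_n=\bar u+\varepsilon_n\tilde k+o(\varepsilon_n)$ in $L^\infty$ whose trajectories satisfy

$$g_i(\tilde x_n,t)=-\phi_i+\varepsilon_n\tilde w_{i,n}\quad\text{on }O_i.$$

Outside $O_i$ the slack $\phi_i$ is bounded away from zero. By (12) the trajectories are therefore feasible for large $n$, and $D(\tilde x_n)\le D(x_n)$. The growth of $J$, together with (3) and (6), gives

$$\alpha\|\tilde k\|^2\le\tfrac12\Omega(\tilde h,\tilde k)+\limsup\varepsilon_n^{-2}D(x_n)\le\tfrac12\Omega(\tilde h,\tilde k)-\tfrac12\Omega(h,k).$$

Letting $\tilde k\to k$ yields $k=0$, a contradiction. ∎

At degenerate touch points Theorem 3 gives a finite penalty, but we have no formula for the smallest one. The case $c=c_0$ is also left undecided.

## 4. EXTENSION TO TERMINAL CONSTRAINTS.

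Add the constraint $\psi(x(T))=0$, both to the problem and to the definition of admissibility. Assume that $\psi$ is $C^3$ and that $\psi_x$ has full row rank. The terminal condition in (A1) becomes $p(T)=F_x^T+\psi_x^T\vartheta$ for some vector $\vartheta$. Replace $F$ by $F+\vartheta^T\psi$ in $E$ and $\Omega$, and require $\psi_xh(T)=0$ of critical directions.

**Theorems 1' and 2':** With these changes, Theorems 1 and 2 and the Corollary hold, the terminal value in $(*)$ being

$$S(T)=(F+\vartheta^T\psi)_{xx}+\rho\,\psi_x^T\psi_x .$$

**Proof.** Identity (3) remains valid, and the limit in Lemma 1 satisfies $\psi_xh(T)=0$. In the proof of (9), the two approximations leave $h(T)$ unchanged, so $\psi(x_\varepsilon(T))=O(\varepsilon^2)$. A correction of size $O(\varepsilon^2)$ in $H^1$ restores the terminal constraint. It can be supported near $T$, where the weight and all slacks are positive, and it changes (3) by $o(\varepsilon^2)$. In Theorem 2, add $\rho|\psi_xh(T)|^2$ to the quadratic form. ∎

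**Theorem 3':** Theorem 3 also holds, provided $(f_x,f_u)$ is controllable on an interval $[T_1,T]$ that contains no contact point.

**Proof.** In Lemma A.4, take all the neighbourhoods inside $(0,T_1)$. The control on $[T_1,T]$ can then prescribe $\psi_xh(T)$ in addition, with the same bounds. In Step 3, choose $\tilde k$ with $\psi_x\tilde h(T)=0$, and include $\psi(x_u(T))$ among the components of $\Gamma$. ∎

## 5. EXAMPLES.

The two examples show that the exponents in Theorem 3 are sharp. Both consist of chains of integrators $y^{(q)}=u$ on $[0,2]$, with $L=\frac12|u|^2$, the constraint $y\le0$, and $\mu=\delta_1$. The slack is comparable to $|t-1|^{2j}$, where $j=1$ in the first example and $j=2$ in the second.

**Lemma 2:** In either example, suppose that a direction with $v=0$ and bounded $k$ has $\Omega<0$, and that each $w_i$ vanishes to order $j$ at $t=1$. If $\omega(t)/|t-1|^{2j-1}\to\infty$ as $t\to1$, then $\bar J_c$ has no local minimum at $(\bar x,\bar u)$, for any $c$.

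**Proof.** Fix $\eta>0$ and apply the control $\bar u+\varepsilon k-\eta\varepsilon^2$ to each chain. Its first state is

$$y=-\phi+\varepsilon w-\eta\varepsilon^2t^q/q!.$$

Replace this state by $\min(y,0)$ and keep the other states. The residual is $\dot y$ where $y>0$, and zero elsewhere. Where $y>0$, the distance $|t-1|$ lies between two positive multiples of $\varepsilon^{1/j}$, and $\dot y=O(\varepsilon^{2-1/j})$. Hence $\|v\|^2=O(\varepsilon^{4-1/j})$ and $\|v\|_\omega^2=o(\varepsilon^2)$. The quantity (3) is at most $\varepsilon^2(\frac12\Omega+C\eta+o(1))$, which is negative for small $\eta$ and then small $\varepsilon$. ∎

**Example 1.** *A second order constraint.* Let

$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad x(0)=(-\tfrac12,1),\qquad x_1\le0,$$

$$F=-x_1+2x_2-\frac\gamma2\Big(x_2+\frac32\Big)^2,\qquad\frac45<\gamma<\frac56 .$$

Assumptions (A1)–(A3) hold with

$$\bar x_1=-\tfrac12(t-1)^2-\tfrac16(t-1)_+^3,\qquad p_2=-\bar u=1+(t-1)_+,\qquad p_1=-\dot p_2 .$$

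The touch point $s=1$ is nondegenerate, with $a=\nu=1$, and $\Omega=\|k\|^2-\gamma h_2(2)^2$.

Fix $b=h_2(1)$ and $e=h_2(2)$. The minimum of $\Omega$ over critical directions with $v=0$ is

$$4b^2+(e-b)^2-\gamma e^2,$$

and it is attained with bounded $k$. Since $\gamma>4/5$, it is negative for $b=e/5\neq0$. By Lemma 2, no constant penalty gives a local minimum. Neither does $\omega=|t-1|^\beta$ with $\beta<1$.

Now take $\omega=|t-1|$, so that $\sigma_1=c\log(1+1/c)$. The controllability Gramian on $[0,1]$ for the cost $\|k\|^2+c\|v\|_\omega^2$ is

$$\begin{pmatrix}\frac13+\frac3{4c}&\frac12+\frac1{3c}\\[2pt]\frac12+\frac1{3c}&1+\frac1{2c}\end{pmatrix}.$$

The minimum of $Q_c$ for given $b$ and $e$ is therefore

$$\Lambda(c)b^2+\frac{(e-b)^2}{1+\frac1{2c}}-\gamma e^2,\qquad\Lambda(c)=\frac{24c^2+54c}{6c^2+42c+19}+c\log\Big(1+\frac1c\Big).$$

Thus $c_0$ is the root of

$$1+\frac1{2c}+\frac1{\Lambda(c)}=\frac1\gamma .$$

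The left side decreases from $\infty$ to $6/5$, so $c_0$ is finite. In particular $J$ has quadratic growth, although every constant penalty fails.

**Example 2.** *Constraints of any order $q\ge3$.* Take two chains $y_i^{(q)}=u_i$, with $y_i\le0$ for $i=1,2$, and with the initial values of

$$\bar y_i=-(t-1)^4-(-1)^q\frac{(t-1)_+^{2q-1}}{(2q-1)!}.$$

In each chain put $p_q=-\bar u$ and $p_{l-1}=-\dot p_l$. Then $-dp_1=\delta_1$.

Let $\ell_i$ be the linear function of $h(2)$ that equals $\ddot w_i(1)$ when $k=0$ and $v=0$ on $[1,2]$. Let $F$ be a quadratic polynomial with gradient $p(2)$ at $\bar x(2)$ and second order part $-\frac\gamma2(\ell_1-\ell_2)^2$. Then (A1)–(A3) hold, and

$$\Omega=\|k\|^2-\gamma(\ell_1-\ell_2)^2 .$$

Let $V$ be the space of $k$ for which, with $v=0$, we have $w_i(1)=\dot w_i(1)=0$. Let $k^*\in V$ represent the functional $\ell_1-\ell_2$ on $V$. It is piecewise polynomial, and $k_2^*=-k_1^*$. The restriction of $k_1^*$ to $[0,1]$ represents $\ddot w_1(1)$, which is a nonzero functional on $V$. Hence $\ddot w_1(1)=-\ddot w_2(1)>0$ for $k=k^*$.

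For $\gamma=\|k^*\|^{-2}$, the form $\Omega$ is nonnegative on $V$ and vanishes only on multiples of $k^*$. Consequently

$$\Omega+\tfrac18\sum_i\big(\ddot w_i(1)\big)_+^2>0\quad\text{on }V\setminus\{0\}. \tag{14}$$

Apart from $\|k\|^2$, the left side depends on finitely many linear functionals. So (14) persists when $\gamma$ is increased slightly. Fix such a $\gamma$. Then $\Omega<0$ at $k^*$.

The functional $J$ nevertheless has quadratic growth. If not, apply Lemma 1 with $v_n=0$. For each constraint, $w_n\to w$ in $C^2$, and $\zeta_n=-w_n(1)/\varepsilon_n$ is bounded. Feasibility at $t=1\pm\tau\sqrt{\varepsilon_n}$ reads

$$-\zeta_n\pm\varepsilon_n^{-1/2}\dot w_n(1)\tau+\tfrac12\ddot w(1)\tau^2\le\tau^4+o(1).$$

This forces $\dot w(1)=0$. Averaging the two signs and maximizing over $\tau$ gives $\liminf\zeta_n\ge(\ddot w(1))_+^2/16$. Now (6) contradicts (14).

By Lemma 2, the weight $|t-1|^\beta$ fails for every $c$ when $\beta<3$. By Theorem 3, it succeeds for large $c$ when $\beta=3$.

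## APPENDIX - Four Auxiliary Results.

**Lemma A.1.** Let $a,b,\nu,\lambda>0$. Consider real $\zeta$ and absolutely continuous $r$ with $r(0)=0$ such that

$$b\tau-\tfrac12a\tau^2\le\zeta+r(\tau),\qquad0\le\tau\le b/a.$$

Then

$$\min\Big\{\nu\zeta+\frac1{2\lambda}\int_0^{b/a}\frac{r'^2}{\tau}d\tau\Big\}=\frac{b^2}{2\lambda}\log\Big(1+\frac{\lambda\nu}a\Big).$$

A minimizer has bounded $r'$, and it satisfies the constraint on the whole line when $r$ is extended by constants.

**Proof.** The function $M(\tau)=\min\{\nu,(b/\tau-a)/\lambda\}$ decreases from $\nu$ to $0$ on the interval. Integrating the constraint against $-dM$ gives

$$\nu\zeta+\int Mr'\,d\tau\ge\int M(b-a\tau)\,d\tau .$$

Also $r'^2/(2\lambda\tau)\ge Mr'-\lambda\tau M^2/2$. The cost is therefore at least

$$W(\nu)=\int_0^{b/a}\Big\{M(b-a\tau)-\tfrac12\lambda\tau M^2\Big\}d\tau .$$

Take $r'=\lambda\tau M$ and $\zeta=\int_0^{b/a}(b-a\tau-\lambda\tau M)\,d\tau$. The last integrand is nonnegative, and it vanishes for $\tau\ge\tau_1=b/(a+\lambda\nu)$. So the constraint holds, with equality on the support of $dM$, and the bound is attained. Finally, $W(0)=0$ and

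$$W'(\nu)=\int_0^{\tau_1}\big(b-(a+\lambda\nu)\tau\big)d\tau=\frac{b^2}{2(a+\lambda\nu)} .$$

The extension is feasible because the parabola is increasing for $\tau<0$ and decreasing for $\tau>b/a$. ∎

**Lemma A.2.** The form $\mathcal Q=Q_c+\rho\sum\int w_i^2d\mu_i$ is positive on all nonzero directions with $\|v\|_\omega<\infty$ if and only if $(*)$ has a bounded solution on $[0,T]$.

**Proof.** This is the classical argument, with a measure in the inhomogeneous term. If $S$ exists, integration of $d(h^TSh)$ gives

$$\mathcal Q=\int_0^T\Big\{z^TH_{uu}z+\frac c\omega\Big|v-\frac\omega cSh\Big|^2\Big\}dt,\qquad z=k+H_{uu}^{-1}(H_{ux}+f_u^TS)h .$$

If this vanishes, $h$ solves a homogeneous linear equation with $h(0)=0$, and the direction is zero.

Conversely, solve

$$\dot X=AX-RY,\qquad-dY=(BX+A^TY)dt+dN\,X,\qquad X(T)=I,\quad Y(T)=F_{xx}.$$

In the variables $X$ and $Y-N((t,T])X$, this is an ordinary linear system with bounded coefficients. If $X$ is invertible on $[0,T]$, then $S=YX^{-1}$ solves $(*)$, and it is symmetric by uniqueness. Otherwise $X(t_*)\xi=0$ for some $t_*<T$ and $\xi\ne0$. For $t>t_*$ put

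$$h=X\xi,\qquad y=Y\xi,\qquad k=-H_{uu}^{-1}(H_{ux}h+f_u^Ty),\qquad v=\omega y/c,$$

and extend by zero. This is a direction with $h(T)=\xi\ne0$. Integrating $d(y^Th)$ shows that $\mathcal Q=0$ on it. ∎

**Lemma A.3.** Let $K\subset(0,T)$ be compact, and let $y\in H^q$ have $y,\dots,y^{(q-1)}$ equal to zero on $K$. Then there are smooth cutoffs $0\le\theta_\delta\le1$, equal to one near $K$ and supported within distance $\delta$ of $K$, such that $\theta_\delta y\to0$ in $H^q$.

**Proof.** Let $K_\delta$ be the open $\delta$-neighbourhood of $K$. Choose the cutoffs with $|\theta_\delta^{(j)}|\le C\delta^{-j}$ for $j\le q$. Each component of $K_\delta\setminus K$ has length at most $2\delta$ and has an end point in $K$. On such a component Poincaré's inequality gives $\|y^{(j)}\|\le C\delta^{q-j}\|y^{(q)}\|$. Also $y^{(q)}=0$ almost everywhere on $K$. Hence

$$\|\theta_\delta y\|_{H^q}\le C\|y^{(q)}\|_{L^2(K_\delta\setminus K)}\to0.\qquad∎$$

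**Lemma A.4.** There are neighbourhoods $O_i$ of $Z_i$, each a finite union of closed intervals, and a linear map $\mathcal R$ with the following properties. It is bounded from $\prod H^{q_i}(0,T)$ to $L^2$, and from $\prod W^{q_i,\infty}(0,T)$ to $L^\infty$. The direction with $k=\mathcal R\hat w$ and $v=0$ has $w_i=\hat w_i$ on $O_i$. In particular, the active gradients $g_{i,x}$ are linearly independent at each time.

**Proof.** Let $O_i$ and $O_i'$ be the closed $\delta$- and $2\delta$-neighbourhoods of $Z_i$. For small $\delta$ they lie in $(0,T)$. By (A3) and compactness, the rows $g^{(q_i)}_{i,u}$ with $t\in O_i'$ are then uniformly independent. Choose smooth $\chi_i$ equal to one on $O_i$ and supported in the interior of $O_i'$.

We construct $k$ forward in time. At the left end of a component of $O_i'$, the values $g_{i,x}^{(j)}h$, $j<q_i$, are already known. Let $P$ be the polynomial of degree less than $q_i$ with these derivatives. On that component require

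$$w_i=\chi_i\hat w_i+(1-\chi_i)P.$$

The initial values match. By (5), the requirement therefore amounts to prescribing $g^{(q_i)}_{i,x}h+g^{(q_i)}_{i,u}k$. At each time take the solution $k$ of least norm, and take $k=0$ if nothing is prescribed. This is a linear feedback with bounded coefficients on finitely many consecutive intervals, so Gronwall's inequality gives both bounds.

The last statement follows because the values $g_{i,x}h(t)$ of the active constraints can be prescribed arbitrarily. ∎
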